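# A SHORT PROOF OF THE NARUSHIMA–YABE–FORD CONVERGENCE THEOREM FOR THREE-TERM CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima, Yabe, and Ford proved that their three-term conjugate gradient method satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ under the strong Wolfe conditions, provided that the level set is bounded, the gradient is Lipschitz continuous near it, the parameter $\beta_k$ is nonnegative, and their Property A holds. This paper gives a short, self-contained proof of that theorem. The usual analysis of blocks of iterations is replaced by a one-step inequality for a potential function. The same proof shows that continuity of the gradient can take the place of Lipschitz continuity. It also yields the corresponding theorem of Gilbert and Nocedal for two-term methods with sufficient descent and a Wolfe line search.

**Key words.** unconstrained optimization, three-term conjugate gradient method, global convergence, potential function

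**AMS subject classifications.** 90C30, 90C06

## 1. Introduction

This paper is concerned with the problem

$$\text{minimize } f(x),\qquad x\in\mathbf{R}^n,$$

in which $f:\mathbf{R}^n\to\mathbf{R}$ is assumed throughout to have a continuous gradient $g=\nabla f$. A line search method produces iterates

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.1}$$

from search directions $d_k$ and step sizes $\alpha_k>0$. We write $\|\cdot\|$ for the Euclidean norm and set

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

The conjugate gradient method goes back to Hestenes and Stiefel [7] for linear systems and to Fletcher and Reeves [4] for general functions. Its directions are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.2}$$

Two common choices of $\beta_k$ are the truncated Polak–Ribière and Hestenes–Stiefel parameters

$$\beta_k^{PR+}=\max\left\{\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\,0\right\},\qquad
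\beta_k^{HS+}=\max\left\{\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\,0\right\}. \tag{1.3}$$

Powell [13] showed that the untruncated versions can fail on nonconvex functions. Gilbert and Nocedal [5] developed a convergence theory for nonnegative parameters with *Property* $(*)$, which says roughly that a short step is followed by a small $\beta_k$. They assumed the sufficient descent condition

$$g_k^Td_k\le-\bar c\,\|g_k\|^2\quad\text{for all }k, \tag{1.4}$$

where $\bar c>0$ is a constant.

Zhang, Zhou, and Li [15] and Cheng [2] modified (1.2) so that (1.4) holds for every line search. Narushima, Yabe, and Ford [11] placed such modifications in a general three-term family, which was later enlarged in [1]. The main result of [11], Theorem 2.5 there, gives a sufficient condition for global convergence of this family. It is restated as Theorem 2.2 below.

We know of two approaches to theorems of this kind. Both suppose that the gradients stay away from zero and begin by proving $\sum_k\|u_k-u_{k-1}\|^2<\infty$ for the unit directions $u_k=d_k/\|d_k\|$. Both use this to bound the distance traveled during a block of iterations of suitable length. The approach of Gilbert and Nocedal, followed by Dai and Liao [3] and in [11], also estimates products of parameters to find a block in which more than half of the steps are long. The approach of Hager and Zhang [6], applied recently to a three-term method by Lin and Du [10], instead unrolls a recursion for $\|d_k\|^2$ and bounds the resulting products by the arithmetic–geometric mean inequality.

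Our proof needs no summability lemma, blocks, counting of steps, or products. It considers the single quantity

$$V_k=\log\|d_k\|-Mx_k^Tu_k$$

for a suitable constant $M$. Under the hypotheses of the theorem, if the gradients stay away from zero, then $\|d_k\|\to\infty$, and so $V_k\to+\infty$. However, a direct computation shows that $V_k$ eventually drops by at least a fixed amount at every iteration.

The observation that long directions turn slowly when $\beta_k\ge0$ is due to Gilbert and Nocedal [5, section 4], as is the idea of playing this against the boundedness of the iterates. Our contribution is the potential $V_k$, which we have not seen elsewhere. A different potential was used for conjugate gradient methods on strongly convex problems by Karimi and Vavasis [8].

Section 2 recalls the method and contains the whole proof. Section 3 removes the Lipschitz assumption and treats the two-term method (1.2).

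## 2. The three-term method and its global convergence

We describe the method of [11] in section 2.1 and prove its convergence theorem in section 2.2.

### 2.1. The three-term method

Given scalars $\beta_k$ and arbitrary vectors $p_k\in\mathbf{R}^n$, the method uses (1.1) with

$$d_k=\begin{cases}-g_k&\text{if }k=0\text{ or }g_k^Tp_k=0,\\[1mm]
-g_k+\beta_kd_{k-1}-\beta_k\dfrac{g_k^Td_{k-1}}{g_k^Tp_k}\,p_k&\text{otherwise.}\end{cases} \tag{2.1}$$

The two terms containing $\beta_k$ cancel in the inner product with $g_k$. Hence

$$g_k^Td_k=-\|g_k\|^2\quad\text{for all }k. \tag{2.2}$$

### 2.2. Convergence analysis

The hypotheses on $f$ are those of [11].

*Assumption* 2.1.

1. There is a constant $\widehat a>0$ such that $\|x\|\le\widehat a$ on the level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$.
2. On a neighborhood of $\mathcal L$, the gradient $g$ is Lipschitz continuous with a constant $L>0$.

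By part 1, $\mathcal L$ is compact. Thus $f$ is bounded below on $\mathcal L$, and $\|g(x)\|\le\widehat\gamma$ on $\mathcal L$ for some $\widehat\gamma>0$.

Fix $0<\delta<\sigma<1$. The Wolfe conditions are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{2.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

The strong Wolfe conditions consist of (2.3) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{2.5}$$

For descent directions, (2.5) implies (2.4), and (2.3) keeps all iterates in $\mathcal L$. A method stops when it reaches a stationary point, so, as in [11], we consider only sequences with $g_k\ne0$ for every $k$.

The following lemma is a weak form of the classical result of Zoutendijk (see [12, section 3.2]). Its proof consists of the usual two inequalities.

**Lemma 2.1.** *Let Assumption 2.1 hold, and let an iteration (1.1) satisfy the Wolfe conditions (2.3) and (2.4). If there is a constant $c>0$ with $g_k^Td_k\le-c$ for all $k$, then $\|d_k\|\to\infty$.*

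*Proof.* The values $f(x_k)$ decrease and are bounded below, so (2.3) gives $\delta c\,\alpha_k\le f(x_k)-f(x_{k+1})\to0$. By (2.4) and the Lipschitz condition,

$$(1-\sigma)c\le y_k^Td_k\le L\alpha_k\|d_k\|^2. \tag{2.6}$$

Since $\alpha_k\to0$, the claim follows. □

The condition imposed on $\beta_k$ and $p_k$ in [11] is expressed through

$$\psi_k=\beta_k\frac{\|g_k\|\|p_k\|}{g_k^Tp_k}\quad\text{if }g_k^Tp_k\ne0,\qquad\psi_k=0\quad\text{otherwise}.$$

*Property* A. The method has Property A if, whenever $\|g_k\|\ge\varepsilon$ for some $\varepsilon>0$ and all $k$, there are constants $b>1$ and $\xi>0$ such that, for all $k\ge1$,

$$|\psi_k|\le b,\qquad\text{and}\qquad|\psi_k|\le\frac1b\quad\text{if }\|s_{k-1}\|\le\xi. \tag{2.7}$$

We can now prove [11, Theorem 2.5].

**Theorem 2.2.** *Let Assumption 2.1 hold, and let the method (1.1), (2.1) use step sizes satisfying the strong Wolfe conditions (2.3) and (2.5). If $\beta_k\ge0$ for all $k$ and the method has Property A, then $\liminf_{k\to\infty}\|g_k\|=0$.*

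*Proof.* Suppose not. Then $\varepsilon\le\|g_k\|\le\widehat\gamma$ for some $\varepsilon>0$ and all $k$, and $\|d_k\|\to\infty$ by (2.2) and Lemma 2.1. For all large $k$ we therefore have $d_k\ne-g_k$, and hence $g_k^Tp_k\ne0$ and $\beta_k>0$. We consider only such $k$.

The Cauchy–Schwarz inequality gives $\beta_k\le|\psi_k|$. Put $M=b/\xi$. Applying (2.7) in the two cases $\|s_{k-1}\|\le\xi$ and $\|s_{k-1}\|>\xi$, we obtain

$$0<\beta_k\le\frac1b+M\|s_{k-1}\|. \tag{2.8}$$

Also, $|g_k^Td_{k-1}|\le\sigma\widehat\gamma^2$ by (2.5) and (2.2), so (2.1) yields

$$\|d_k-\beta_kd_{k-1}\|\le\|g_k\|+|\psi_k|\frac{|g_k^Td_{k-1}|}{\|g_k\|}\le\widehat\gamma+\frac{b\sigma\widehat\gamma^2}{\varepsilon}. \tag{2.9}$$

Let $u_k=d_k/\|d_k\|$ and $\eta_k=\beta_k\|d_{k-1}\|/\|d_k\|>0$. Dividing (2.9) by $\|d_k\|$ shows that $u_k-\eta_ku_{k-1}\to0$. Since $u_k$ and $u_{k-1}$ are unit vectors, $|1-\eta_k|\le\|u_k-\eta_ku_{k-1}\|$. Therefore

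$$\eta_k\to1\qquad\text{and}\qquad u_k-u_{k-1}\to0. \tag{2.10}$$

Now define $V_k=\log\|d_k\|-Mx_k^Tu_k$. From $\|d_k\|/\|d_{k-1}\|=\beta_k/\eta_k$ and $s_{k-1}^Tu_{k-1}=\|s_{k-1}\|$, we get

$$V_k-V_{k-1}=\Big[\log\beta_k-M\|s_{k-1}\|\Big]-\Big[\log\eta_k+Mx_k^T(u_k-u_{k-1})\Big].$$

The first bracket is at most $1/b-1<0$, by (2.8) and $\log\beta_k\le\beta_k-1$. The second tends to zero, by (2.10) and $\|x_k\|\le\widehat a$. Hence $V_k\to-\infty$. This contradicts $V_k\ge\log\|d_k\|-M\widehat a\to+\infty$. □

For completeness we include the application to (1.3). It is [11, Corollary 2.6], and Property A is checked essentially as it is there.

**Corollary 2.3.** *Let Assumption 2.1 hold, and let the method (1.1), (2.1) use step sizes satisfying (2.3) and (2.5). If $\beta_k$ is $\beta_k^{PR+}$ or $\beta_k^{HS+}$, and $p_k$ is $g_k$ or $y_{k-1}$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Since $\beta_k\ge0$, only Property A has to be verified. Let $\|g_k\|\ge\varepsilon>0$ for all $k$. By (2.2) and (2.4), both denominators in (1.3) are at least $(1-\sigma)\varepsilon^2$. For either choice of $p_k$, this gives

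$$|\psi_k|\le K\|y_{k-1}\|,\qquad K=\frac{\widehat\gamma}{(1-\sigma)\varepsilon^2}.$$

Take $b=1+2K\widehat\gamma$. As $g$ is uniformly continuous on the compact set $\mathcal L$, there is $\xi>0$ such that $\|s_{k-1}\|\le\xi$ implies $\|y_{k-1}\|\le1/(Kb)$. Then (2.7) holds. □

## 3. Extensions of the convergence theorem

The Lipschitz constant has appeared only in (2.6), where uniform continuity can be used instead. This is an old device in the analysis of line searches; see Wolfe [14]. A different conjugate gradient method for non-Lipschitz gradients was studied by Li, Ni, and Zhang [9].

**Theorem 3.1.** *For continuously differentiable $f$, Lemma 2.1, Theorem 2.2, and Corollary 2.3 remain true when part 2 of Assumption 2.1 is omitted and all other hypotheses are kept.*

*Proof.* Theorem 2.2 and Corollary 2.3 use part 2 only through Lemma 2.1. In the proof of that lemma, we still have $\alpha_k\to0$ and $y_k^Td_k\ge(1-\sigma)c$. Suppose that $d_k$ is bounded along a subsequence. Along it, $s_k=\alpha_kd_k\to0$, and so $y_k\to0$ by the uniform continuity of $g$ on $\mathcal L$. Then $y_k^Td_k\to0$ along the subsequence, which is a contradiction. □

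We next turn to two-term methods. The following result contains the theorem of Gilbert and Nocedal [5, Theorem 4.3] for Wolfe line searches, because their Property $(*)$ is (2.7) with $\beta_k$ in place of $\psi_k$ and with the smaller bound $1/(2b)$ in place of $1/b$.

**Theorem 3.2.** *Let $f$ be continuously differentiable, and let $\mathcal L$ be bounded. Suppose that the method (1.1)–(1.2) satisfies the sufficient descent condition (1.4) and the Wolfe conditions (2.3) and (2.4). If $\beta_k\ge0$ for all $k$ and Property A holds with $\beta_k$ in place of $\psi_k$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Lemma 2.1, as extended by Theorem 3.1, applies with $c=\bar c\,\varepsilon^2$ and gives $\|d_k\|\to\infty$. Thus $\beta_k>0$ for large $k$, and (2.8) holds for these $k$ with $M=b/\xi$. In place of (2.9) we have $\|d_k-\beta_kd_{k-1}\|=\|g_k\|\le\widehat\gamma$. The last two paragraphs of the proof of Theorem 2.2 now give a contradiction without any change. □

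## 4. Conclusion

We have proved the convergence theorem of Narushima, Yabe, and Ford under its original hypotheses by estimating one increment of $\log\|d_k\|-Mx_k^Tu_k$. The argument shows that the iterates cannot remain bounded when $\|d_k\|\to\infty$, the vectors $d_k-\beta_kd_{k-1}$ are bounded, and (2.8) holds. This step does not involve the objective function, which explains why Lipschitz continuity can be dropped and why the same proof serves for two-term and three-term methods.
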